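\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{fullpage}
\usepackage{stmaryrd}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\pspace}{\textsc{Pspace}}
\newcommand{\expspace}{\textsc{Expspace}}
\newcommand{\nd}{\textsc{NestingDepth}}
\newcommand{\step}[1]{\xrightarrow{\,#1\,}}
\newcommand{\ini}{\mathit{Ini}}
\newcommand{\fin}{\mathit{Fin}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\open}{\operatorname{open}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill$\Box$\par\medskip}

\title{Minimizing the Nesting Depth of Nested Regular Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

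\begin{document}
\maketitle

\begin{abstract}
Nested regular expressions (NREs) extend two-way regular path queries (2RPQs) with existential tests, which may contain further tests. We determine the complexity of deciding how much of this nesting a query needs, when inverse edges are allowed and equivalence is over all graph databases. Deciding whether an NRE is equivalent to a 2RPQ is PSPACE-complete, like containment. For every fixed $k\geq 1$, deciding whether it is equivalent to an NRE with at most $k$ levels of tests is EXPSPACE-complete. The PSPACE bound rests on a local-to-global theorem for majority operations. That theorem also shows that a finite core has caterpillar duality if and only if it has tree duality and a majority polymorphism.
\end{abstract}

\section{Introduction}

The basic way of querying a graph database is to ask for pairs of nodes joined by a path whose label belongs to a regular language. When edges can be followed in both directions, such a query is a \emph{two-way regular path query} (2RPQ). \emph{Nested regular expressions} (NREs) \cite{PAG10} add a test $[R]$, which checks that a match of $R$ starts at the current node. Tests can contain tests, so that a match is in general a tree.

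For the two classical decision problems this addition is free. NREs can be evaluated in time linear in the data and in the query \cite{PAG10}, and Reutter \cite{Reu13} showed that their containment problem is in \pspace, as it is for regular expressions. There are nevertheless reasons to want few levels of nesting. The property paths of SPARQL~1.1 have none, the number of levels governs the shape of the trees that witness an answer \cite{Reu13}, and rewriting algorithms for ontologies produce expressions whose depth grows with the ontology \cite{ABO26}. Particular NREs are known to need nesting \cite{PAG10,BPR12}. An optimizer must answer the question for an arbitrary expression:

\begin{center}
\fbox{
\begin{tabular}{ll}
Problem: & $k$-\nd\\
Input: & An alphabet $\Sigma$ and an NRE $R$ over $\Sigma$.\\
Question: & Is $R$ equivalent to an NRE of nesting depth at most $k$?
\end{tabular}
}
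\end{center}

Expressions may use inverse edges, equivalence is over all graph databases, and depth $0$ means a 2RPQ. A containment algorithm can check a proposed rewriting, but it does not tell us whether one exists. We settle the problem for every $k$.

\begin{theorem}\label{thm-main}
\begin{enumerate}
\item $0$-\nd\ is \pspace-complete.
\item For every $k\geq 1$, $k$-\nd\ is \expspace-complete. The upper bound also holds when $k$ is part of the input.
\item Given an NRE, one can compute an equivalent NRE of least nesting depth.
\end{enumerate}
\end{theorem}

Thus deciding whether all nesting can be removed costs no more than containment, while deciding whether one level suffices needs exponentially more space.

The closest work on graph queries concerns unions of conjunctive 2RPQs. Barcel\'o, Romero and Vardi \cite{BRV16} decide whether such a query is equivalent to an acyclic one, and Figueira and Morvan \cite{FM} do the same for bounded tree-width and path-width. Both compare the query with its largest under-approximation in the target class, and our \expspace\ upper bound follows this method. The other two bounds need different ideas. For conjunctive 2RPQs containment is already \expspace-hard \cite{CGLV00a}, whereas here hardness cannot come from containment. We obtain it from a parity argument about closed walks on a path. For $k=0$ we avoid the approximation altogether, and show that it is enough to evaluate $R$ on a single graph of exponential size.

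This last result has a consequence for constraint satisfaction. Carvalho, Dalmau and Krokhin \cite{CDK08} introduced \emph{caterpillar duality} and characterized it by lattice polymorphisms on a homomorphically equivalent structure. The resulting test uses a doubly exponential construction \cite{CDK08,ETT13}. Their theorem implies that a core with caterpillar duality has tree duality and a majority polymorphism. We prove the converse (Corollary~\ref{cor-cat}). To our knowledge it was available only in special cases, such as structures with finite duality \cite{LT08}. In general, a majority polymorphism was known to give bounded pathwidth duality \cite{DK08}.

\section{Preliminaries}

\subsection{Graph databases and queries}

\noindent{\bf Graph databases}.
A \emph{graph} $G$ over a finite alphabet $\Sigma$ has a finite set $V$ of nodes and a set $E\subseteq V\times\Sigma\times V$ of edges. Let $\Sigma^\pm=\Sigma\cup\{a^-\mid a\in\Sigma\}$, with $(a^-)^-=a$. An edge $(x,a,y)$ gives two \emph{steps}, $x\step{a}y$ and $y\step{a^-}x$. A \emph{semipath} is a possibly empty sequence of consecutive steps. It is \emph{simple} if it repeats no node, \emph{closed} if it ends where it starts, and \emph{forward} if its label is in $\Sigma^*$. We write $p^-$ for the semipath $p$ traversed backwards, and use the same notation for labels and for regular expressions over $\Sigma^\pm$.

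A graph is a \emph{tree} if its underlying undirected multigraph is one. In a tree, a semipath that never immediately retraces an edge is simple, so forward semipaths are simple. A closed semipath in a tree uses every edge an even number of times.

Our graphs come with a set of \emph{initial} nodes and a set of \emph{final} nodes. A graph is \emph{pointed} if it has exactly one initial node $s$ and one final node $t$, possibly equal. We write $G\to G'$ if there is a homomorphism from $G$ to $G'$, that is, a map preserving edges, initial nodes and final nodes.

\medskip
\noindent{\bf Nested regular expressions}.
NREs are given by the grammar
\[
R \;:=\; \varepsilon \;\mid\; a\ (a\in\Sigma^\pm) \;\mid\; R\cdot R \;\mid\; R+R \;\mid\; R^* \;\mid\; [R].
\]
Each NRE defines a binary relation $\sem{R}_G$ on the nodes of $G$. Here $\varepsilon$ is the identity, $a$ is the set of $a$-steps, and $\cdot$, $+$, ${}^*$ are composition, union and reflexive transitive closure. The test $[R]$ consists of the pairs $(x,x)$ such that $(x,y)\in\sem{R}_G$ for some $y$. We abbreviate $R\cdot R^*$ by $R^+$.

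We write $G\models R$ if $\sem{R}_G$ relates an initial node to a final node. If $G\models R$ and $G\to G'$, then $G'\models R$. We write $R\subseteq R'$ if every graph satisfying $R$ satisfies $R'$; it is enough to check pointed graphs. Equivalence is containment in both directions.

The \emph{nesting depth} of $R$ is the largest number of nested brackets in it. The NREs of depth $0$ are the 2RPQs. (In \cite{Reu13} depth is counted from $1$.)

\medskip
\noindent{\bf Canonical trees}.
A \emph{$0$-nested tree} is a pointed graph that consists of a simple semipath from $s$ to $t$, called its \emph{trunk}. A \emph{$(k+1)$-nested tree} consists of a trunk and any number of $k$-nested trees, each attached by identifying its initial node with a node of the trunk. The ends of the trunk remain the only initial and final nodes. These trees are essentially the branch semipaths of \cite{Reu13}.

An NRE $\theta$ of depth at most $k$ without $+$ and ${}^*$ has a \emph{canonical} $k$-nested tree $T_\theta$. The letters outside brackets spell its trunk, and each outermost test gives an attached tree. We have $G\models\theta$ if and only if $T_\theta\to G$. A match of an arbitrary NRE resolves its unions and unfolds its stars, which yields such a $\theta$. This gives the following fact.

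\begin{lemma}\label{lem-canonical}
If $R$ is equivalent to an NRE of depth at most $k$ and $G\models R$, then there is a $k$-nested tree $W$ with $W\to G$ and $W\models R$.
\end{lemma}

\begin{example}
Let $U=(a+a^-+b+b^-)^*$. The expression $[U\cdot b]\cdot U$ selects the pairs that lie in a common connected component containing a $b$-edge. Its test cannot be dropped, but it can be turned into a detour, since the expression is equivalent to $U\cdot b\cdot U$. If instead $U=(a+a^-)^*$, then $[U\cdot b]\cdot U$ is not equivalent to a 2RPQ. Indeed, a $0$-nested tree that satisfies $U$ has no $b$-edge, so Lemma~\ref{lem-canonical} applies.
\end{example}

\subsection{Programs and their duals}

A \emph{program} $\Pi$ has a finite set of unary predicates, including two distinguished ones $\ini$ and $\fin$. It has \emph{local rules} and \emph{step rules}, respectively of the forms
\[
P(x)\leftarrow Q_1(x),\dots,Q_r(x)\quad(r\geq 0),
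\qquad\qquad
P(x)\leftarrow x\step{a}y,\ Q(y)\quad(a\in\Sigma^\pm).
\]
It \emph{accepts} $G$ if, starting from the facts $\fin(y)$ for the final nodes $y$, the rules derive $\ini(x)$ for some initial node $x$.

From an NRE $R$ we obtain in polynomial time a program $\Pi_R$ that accepts exactly the graphs satisfying $R$. Turn $R$, and the body of each of its tests, into a finite automaton with one initial and one final state, treating outermost tests as letters. The predicates are the states. A transition from $P$ to $Q$ gives a step rule if its label is in $\Sigma^\pm$, and the rule $P(x)\leftarrow Q(x)$ if its label is $\varepsilon$. If its label is a test whose automaton starts in $Q'$, it gives $P(x)\leftarrow Q(x),Q'(x)$. The final state of each test automaton gets a rule with empty body. The initial and final states of the outermost automaton are $\ini$ and $\fin$.

The \emph{dual} of $\Pi$ is the following graph $D(\Pi)$, of a kind familiar from \cite{FV98,CGLV00b,ETT13}. Its nodes are the sets of predicates closed under the local rules. It has a step $X\step{a}Y$ if the step rules for $a$ hold from $X$ to $Y$ (that is, $Q\in Y$ implies $P\in X$) and those for $a^-$ hold from $Y$ to $X$. A node is initial if it does not contain $\ini$, and final if it contains $\fin$.

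\begin{lemma}\label{lem-dual}
$\Pi$ does not accept $G$ if and only if $G\to D(\Pi)$. Consequently, $\Pi$ accepts all graphs satisfying an NRE $R$ if and only if $D(\Pi)\not\models R$.
\end{lemma}

\begin{proof}
A homomorphism to $D(\Pi)$ is a model of the rules in which $\fin$ holds at all final nodes and $\ini$ at no initial node. One exists exactly when the set of derivable facts is such a model. For the second statement, $\Pi$ does not accept $D(\Pi)$ itself. Conversely, a graph that satisfies $R$ and is not accepted maps to $D(\Pi)$, which then satisfies $R$.
\end{proof}

We shall evaluate expressions on duals without constructing them.

\begin{lemma}\label{lem-eval}
Suppose that the nodes of $G$ are bit strings of length at most $\ell$, and that being a node, an edge, initial or final can be tested in space $\ell$. Then $G\models R$ can be decided in space polynomial in $|R|+\ell$.
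\end{lemma}

\begin{proof}
Decide $(x,y)\in\sem{R}_G$ by recursion on $R$, enumerating intermediate nodes for concatenations and tests. For a star use Savitch's midpoint recursion, which has depth $O(\ell)$. The stack holds $O(|R|\cdot\ell)$ frames of polynomial size.
\end{proof}

\section{Rewriting NREs into path queries}\label{sec-paths}

\noindent{\bf The criterion}.
Fix an NRE $R$ and let $D=D(\Pi_R)$. The \emph{majority graph} $M_R$ has as nodes the triples of nodes of $D$. A triple is \emph{constant} if its three entries are equal. There is a step $(X_1,X_2,X_3)\step{a}(Y_1,Y_2,Y_3)$ if
\begin{itemize}
\item $X_i\step{a}Y_i$ holds in $D$ for all three $i$, or
\item it holds for two values of $i$, and one of the two triples is constant.
\end{itemize}
A triple is initial if at least two of its entries are initial, and final if at least two are final. The goal of this section is the following theorem.

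\begin{theorem}\label{thm-criterion}
An NRE $R$ is equivalent to a 2RPQ if and only if $M_R\not\models R$.
\end{theorem}

If $M_R\not\models R$, then Lemma~\ref{lem-dual} gives a homomorphism from $M_R$ to $D$, which is a ternary operation on $D$. We first study such operations in the abstract.

\subsection{Majority networks}

Let $C$ be a finite set. Let $m:C^3\to C$ be a \emph{majority operation}, meaning that $m(c,c,d)=m(c,d,c)=m(d,c,c)=c$. Let $f$ map the nonempty subsets of $C$ to $C$, with $f(\{c\})=c$. A \emph{subalgebra} is a nonempty subset of $C$ closed under $m$ and $f$.

A \emph{network} is a finite connected graph, possibly with loops and parallel edges, in which each node $x$ has a subalgebra $C_x$ and each step $e$ from $x$ to $y$ has a relation $\rho_e\subseteq C_x\times C_y$. The reverse step has the converse relation. We require the following for every step $e$ from $x$ to $y$.
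\begin{description}
\item[(N1)] $\rho_e$ is closed under $m$, applied coordinatewise.
\item[(N2)] For every nonempty $\sigma\subseteq\rho_e$ we have $(f(\pr_1\sigma),f(\pr_2\sigma))\in\rho_e$, where $\pr_i$ denotes projection.
\item[(N3)] If two of $c_1,c_2,c_3\in C_x$ are related to $d$ by $\rho_e$, then so is $m(c_1,c_2,c_3)$.
\end{description}
A \emph{solution} chooses $c_x\in C_x$ for every node so that $(c_x,c_y)\in\rho_e$ for every step $e$ from $x$ to $y$.

For a semipath $p$ starting at $x$, let $\rho_p$ be the composition of the relations along $p$. For the empty semipath $\varepsilon_x$ it is the identity on $C_x$. We write $Xp$ for the image of $X\subseteq C_x$ under $\rho_p$, and $Cp$ for $C_xp$. Conditions (N1) and (N2) extend to $\rho_p$, by applying $m$ or $f$ position by position to witnessing sequences. Condition (N3) need not extend, since the third element may fail to continue along $p$. This is the main difficulty below.

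A set $K$ \emph{absorbs} a set $Y$ if $m(c_1,c_2,c_3)\in K$ whenever two of the arguments are in $K$ and the remaining one is in $Y$. This is a variant of the absorption of Barto and Kozik \cite{BK12}. For subalgebras $X\subseteq Y$ we write $X\lhd Y$ if $X$ absorbs $Y$. We call $X$ \emph{convex} in $Y$ if there is a chain $X=X_n\lhd\dots\lhd X_0=Y$ with $n\geq0$. The definitions give the following facts.
\begin{itemize}
\item Nonempty images and nonempty intersections of subalgebras are subalgebras.
\item $\{c\}\lhd Y$ for every element $c$ of a subalgebra $Y$.
\item If $X\lhd Y$ and $Xp\neq\emptyset$, then $Xp\lhd Yp$. Hence the same holds for convexity.
\end{itemize}

\begin{theorem}\label{thm-network}
Consider a network and a nonempty set $\A_0$ of pairs $(x,X)$ with $X\lhd C_x$. Suppose that $Xp\cap Z\neq\emptyset$ for all $(x,X),(y,Z)\in\A_0$, equal or not, and all semipaths $p$ from $x$ to $y$. Then the network has a solution with $c_x\in X$ for all $(x,X)\in\A_0$.
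\end{theorem}

The proof uses a Helly property.

\begin{lemma}\label{lem-helly}
Let $q$ be a semipath from $x$ to $y$, and let $Y\subseteq C_x$ and $Y'\subseteq C_y$ be subalgebras with $Yq\subseteq Y'$. Let $X$ be convex in $Y$, let $Z$ be convex in $Y'$, and let $K\subseteq Y$ absorb $X$. If $Xq\cap Z$, $Kq\cap Z$ and $(X\cap K)q$ are all nonempty, then so is $(X\cap K)q\cap Z$.
\end{lemma}

\begin{proof}
Take chains $X=X_r\lhd\dots\lhd X_0=Y$ and $Z=Z_n\lhd\dots\lhd Z_0=Y'$. Fix pairs $\bar v\in X\times Z$ and $\bar c_0\in K\times Z$ in $\rho_q$. We show by induction on $j$ that $\rho_q$ meets $(X\cap K)\times Z_j$. For $j=0$ this follows from the hypothesis.

Suppose that $\bar z\in\rho_q$ lies in $(X\cap K)\times Z_{j-1}$. Put $\bar c_i=m(\bar z,\bar v,\bar c_{i-1})$ for $1\leq i\leq r$; these pairs are in $\rho_q$. By induction on $i$, the first entry of $\bar c_i$ is in $K$ because $K$ absorbs $X$, and it is in $X_i$ because $X_i$ absorbs $X_{i-1}$. The second entry is in $Z_j$ because $Z_j$ absorbs $Z_{j-1}$. Thus $\bar c_r\in(X\cap K)\times Z_j$.
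\end{proof}

\noindent{\bf Probes}.
Assume from now on the hypothesis of Theorem~\ref{thm-network}. A \emph{probe} is a pair $(p,X)$, where $p$ is a semipath and $X\subseteq Cp$. Its \emph{base} is the first node of $p$, and its \emph{shadow} is the set $Xp^-$ of values at the base. It is \emph{convex} if $X$ is convex in $Cp$. Two probes $(p,X)$ and $(r,Z)$ \emph{agree} if
\[
Xp^-wr\cap Z\neq\emptyset,\qquad\text{equivalently}\qquad (Xp^-)w\cap Zr^-\neq\emptyset,
\]
for every semipath $w$ from the base of the first to the base of the second. Agreement is symmetric and depends only on bases and shadows.

The probes $(\varepsilon_x,X)$ with $(x,X)\in\A_0$ are convex, and they agree with each other and with themselves. Extend them to a maximal family $\A$ with these properties. We show that $\A$ is closed under three operations: moving a set, cutting it, and shrinking it to a point.

\begin{lemma}\label{lem-move}
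Let $(p,X)\in\A$, let $w$ be a semipath starting at its base, and let $q=p^-w$. Then $Xq\neq\emptyset$ and $(pq,Xq)\in\A$.
\end{lemma}

\begin{proof}
The shadow of $(pq,Xq)$ is $(Xp^-)ww^-pp^-$, which is the image of the old shadow under a closed semipath. So the new probe agrees with itself and with every member of $\A$. In particular $Xq$ is nonempty, and it is therefore convex in $Cpq$. Now use the maximality of $\A$.
\end{proof}

\begin{lemma}\label{lem-cut}
Let $(p,X)\in\A$, and let $K\subseteq Cp$ be a subalgebra that meets $X$ and absorbs $X$. Suppose that $Kp^-$ contains the image of the shadow of some $\alpha\in\A$ under a semipath from the base of $\alpha$ to the base of $(p,X)$. Then $(p,X\cap K)\in\A$.
\end{lemma}

\begin{proof}
Let $X'=X\cap K$. Since $X'\lhd X$, the probe $(p,X')$ is convex. By the last hypothesis, every probe that agrees with $\alpha$ agrees with $(p,K)$. In particular all members of $\A$ do.

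We first show, by induction on $w$, that $X'p^-w\neq\emptyset$ for every semipath $w$ starting at the base. For empty $w$ this holds because $X'\subseteq Cp$. Let $w=w'e$, where the step $e$ starts at a node $y$, and put $q=p^-w'$. The agreement of $(p,X)$ with $(p,K)$ along $ww^-$ gives an element $d\in Xqe\cap Kqe$. Let $Z=\{d\}e^-$. Then $Z\lhd C_y$ by (N3), both $Xq$ and $Kq$ meet $Z$, and $X'q\neq\emptyset$ by induction. Lemma~\ref{lem-helly}, with $Y=Cp$ and $Y'=C_y$, shows that $X'q$ meets $Z$. Hence $d\in X'p^-w$.

Now let $(r,Z)$ be any convex probe that agrees with $(p,X)$ and with $(p,K)$. Then it agrees with $(p,X')$. Indeed, for every semipath $w$ between the bases we can apply Lemma~\ref{lem-helly} with $q=p^-wr$, $Y=Cp$ and $Y'=Cr$, because $X'q\neq\emptyset$ by the previous paragraph.

It follows that $(p,X')$ agrees with all members of $\A$. These include $(p,X)$ and $\alpha$, so it also agrees with $(p,K)$. Taking $(r,Z)=(p,X')$ now shows that it agrees with itself. By maximality it belongs to $\A$.
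\end{proof}

\noindent{\bf Rank}.
For a semipath $p$ from $x$ to $y$, let $\rank(p)$ be the number of distinct sets $Ap$ with $A\subseteq C_x$. Clearly $\rank(pq)\leq\rank(q)$. Moreover $\rank(p)=\rank(p^-)$. To see this, note that the maps $A\mapsto C_y\setminus Ap$ and $B\mapsto C_x\setminus Bp^-$ form a Galois connection, so their images have the same size. In the next proof, each failure of an element to continue along a semipath leads to a probe of smaller rank.

\begin{lemma}\label{lem-pin}
For every $(p,X)\in\A$ there is $c\in X$ with $(p,\{c\})\in\A$.
\end{lemma}

\begin{proof}
We use induction on $\rank(p)$. We may assume that $X$ is minimal under inclusion subject to $(p,X)\in\A$.

We claim that every element of $X$ has an image under every semipath $q=p^-w$. Otherwise choose a counterexample with $w$ as short as possible. As $X\subseteq Cp$, we have $w=w'e$ for a step $e$, and every element of $X$ has an image under $q'=p^-w'$. Each set $Aq^-=(Aw^-)p$ is among the sets counted by $\rank(p)$. None of them equals $Cp$, since they all miss an element of $X$. Therefore
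\[
\rank(pq)\leq\rank(q)=\rank(q^-)<\rank(p).
\]
By Lemma~\ref{lem-move} and the induction hypothesis, there is $d\in Xq$ with $(pq,\{d\})\in\A$. The subalgebra $K=\{d\}q^-\subseteq Cp$ meets $X$ but does not contain it. It also absorbs $X$. Indeed, given two elements of $K$ and one of $X$, choose $q'$-images of all three, those of the first two being related to $d$ by $\rho_e$; then apply (N1) to $q'$ and (N3) to $e$. Finally, $Kp^-$ is the shadow of $(pq,\{d\})$. Lemma~\ref{lem-cut} gives $(p,X\cap K)\in\A$, contrary to minimality. This proves the claim.

Next let $(r,Z)\in\A$, with a chain $Z=Z_n\lhd\dots\lhd Z_0=Cr$. Let $q=p^-wr$ for a semipath $w$ between the bases, and put $K_i=Z_iq^-$. By agreement each $K_i$ meets $X$, and by the claim $X\subseteq K_0$. Suppose that $X\subseteq K_{i-1}$. Then $K_i$ absorbs $X$, because $K_i\lhd K_{i-1}$. Also $K_ip^-$ contains $(Zr^-)w^-pp^-$. So Lemma~\ref{lem-cut} and minimality give $X\subseteq K_i$. We conclude that
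\begin{equation}\label{eq-all}
\text{every element of $X$ has an image in $Z$ under $p^-wr$.}
\end{equation}

Put $c=f(X)\in X$. The probe $(p,\{c\})$ is convex, and by \eqref{eq-all} it agrees with all members of $\A$. To see that it agrees with itself, let $w$ be a closed semipath at the base and let $q=p^-wp$. Apply \eqref{eq-all} with $(r,Z)=(p,X)$, to $w$ and to $w^-$. It shows that both projections of $\rho_q\cap(X\times X)$ equal $X$. By (N2) we get $(c,c)\in\rho_q$. Hence $(p,\{c\})\in\A$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm-network}}.
Let $x$ be a node. By Lemma~\ref{lem-move}, the shadow of a member of $\A$ has a nonempty image under every semipath from its base. So the convex probe $(\varepsilon_x,C_x)$ agrees with all members of $\A$. It also agrees with itself, since by connectivity every closed semipath at $x$ is a suffix of such a semipath. Thus it belongs to $\A$, and Lemma~\ref{lem-pin} gives $c_x$ with $(\varepsilon_x,\{c_x\})\in\A$. Agreement along single steps says that the values $c_x$ form a solution. Agreement along empty semipaths says that $c_x\in X$ whenever $(x,X)\in\A_0$. \hfill$\Box$

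\subsection{Proof for $0$-\nd}

We now prove Theorem~\ref{thm-criterion}.

For the {\bf only if direction}, suppose that $R$ is equivalent to a 2RPQ and that $M_R\models R$. By Lemma~\ref{lem-canonical}, some $0$-nested tree $W\models R$ maps to $M_R$. We construct a homomorphism from $W$ to $D$, which contradicts Lemma~\ref{lem-dual}.

Send each node whose triple is constant to the entry of that triple. Now consider a maximal interval of nodes of $W$ whose triples are not constant. The steps inside it hold in all three coordinates. At its left end there is one further requirement: either being initial, or the step from a constant triple. This requirement holds in at least two coordinates, and the same is true at the right end. So some coordinate works at both ends, and we use it throughout the interval. The remaining requirements involve only constant triples, and so they hold in every coordinate.

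\smallskip

For the {\bf if direction}, suppose that $M_R\not\models R$. By Lemma~\ref{lem-dual} there is a homomorphism $\mu$ from $M_R$ to $D$. The map $\eta(X)=\mu(X,X,X)$ is an endomorphism of $D$. Choose $n\geq1$ with $\eta^{2n}=\eta^n$. Let $C$ be the subgraph of $D$ induced by the image of $\eta^n$, and let $I$ and $F$ be its initial and final nodes. Then $\eta^n$ maps $D$ to $C$ and is the identity on $C$. Define
\[
f(A)=\eta^n\Bigl(\bigcap A\Bigr),\qquad
m(c_1,c_2,c_3)=
\begin{cases}
\text{the repeated entry} & \text{if two entries are equal,}\\
\eta^{2n-1}(\mu(c_1,c_2,c_3)) & \text{otherwise.}
\end{cases}
\]
We check (N1)--(N3) for the $a$-steps of $C$, for each $a\in\Sigma^\pm$.
\begin{itemize}
\item The nodes of $D$ are closed under intersection, and its $a$-steps are closed under coordinatewise intersection. So $f$ is well defined and (N2) holds.
\item Suppose that two of $c_1,c_2,c_3$ have an $a$-step to $d\in C$. If there is a repeated entry, it has such a step. Otherwise we use the step $(c_1,c_2,c_3)\step{a}(d,d,d)$ of $M_R$, which gives $m(c_1,c_2,c_3)\step{a}\eta^{2n}(d)=d$. This is (N3).
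\item Suppose that $c_i\step{a}d_i$ for $i=1,2,3$. If neither triple has a repeated entry, (N1) holds because $\eta^{2n-1}\circ\mu$ is a homomorphism. Otherwise we may assume by symmetry that the first triple has a repeated entry $c$. Then $c$ has $a$-steps to two of $d_1,d_2,d_3$, and (N3) for $a^-$ gives $c\step{a}m(d_1,d_2,d_3)$.
\end{itemize}
A graph without initial nodes or without final nodes does not satisfy $R$, so it maps to $C$. In particular $I$ and $F$ are nonempty. They are closed under $f$, and they absorb $C$ by the choice of the initial and final nodes of $M_R$. Hence $I\lhd C$ and $F\lhd C$.

Let $L$ be the set of words over $\Sigma^\pm$ that label no semipath from $I$ to $F$ in $C$. This is a regular language, and we claim that $R$ is equivalent to the 2RPQ $L$. If $w\in L$, the $0$-nested tree labelled $w$ does not map to $D$, so it satisfies $R$. Thus $L\subseteq R$.

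Conversely, suppose that a pointed graph $G$ satisfies $R$ but not $L$. We may assume that $G$ is connected. Make it a network by putting $C_x=C$ and giving each $a$-step the relation formed by the $a$-steps of $C$. Take $\A_0=\{(s,I),(t,F)\}$. Every semipath from $s$ to $t$ relates an element of $I$ to an element of $F$, since $G\not\models L$. Moreover, every word labels a semipath from $I$ to $I$ in $C$, because a path with two initial ends and no final node maps to $C$. The same holds for $F$. So Theorem~\ref{thm-network} applies, and its solution is a homomorphism from $G$ to $C\subseteq D$. This contradicts $G\models R$. \hfill$\Box$

\medskip
\noindent{\bf Complexity}.
On input $R$, the algorithm performs two steps.
\begin{enumerate}
\item Compute the program $\Pi_R$.
\item Using Lemma~\ref{lem-eval}, accept if and only if $M_R\not\models R$.
\end{enumerate}
A node of $M_R$ consists of three sets of predicates. Being a node, an edge, initial or final can be tested in polynomial time. So the algorithm runs in \pspace.

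For hardness we reduce from containment of ordinary regular expressions $L_1,L_2$, which is \pspace-complete \cite{SM73}. Let $R=L_1\cdot[b]+L_2$ for a fresh letter $b$. If $L_1\subseteq L_2$, then $R$ is equivalent to $L_2$. Otherwise take $w\in L_1\setminus L_2$, and suppose that a $0$-nested tree $W\models R$ maps to the canonical tree of $w\cdot[b]$. A match of $R$ gives a forward semipath without $b$ between the ends of $W$, and this must be all of $W$. So $W$ has no $b$-edge and its label is in $L_2$. But the homomorphism forces this label to be $w$. By Lemma~\ref{lem-canonical}, $R$ is not equivalent to a 2RPQ. This proves part~1 of Theorem~\ref{thm-main}.

\medskip
\noindent{\bf Caterpillar duality}.
Theorem~\ref{thm-network} also applies to finite relational structures of any arity. Such a structure is a \emph{tree} if its incidence multigraph of elements and tuples is a tree. A \emph{caterpillar} is a tree with elements $x_0,\dots,x_n$ such that one tuple joins each $x_{i-1}$ to $x_i$, every other tuple contains exactly one $x_i$, and all other elements occur in just one tuple. A structure $B$ has \emph{tree (caterpillar) duality} if a finite structure $A$ maps to $B$ whenever all trees (caterpillars) that map to $A$ do. A \emph{core} is a structure whose endomorphisms are all automorphisms, and a \emph{polymorphism} is an operation that preserves all relations.

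\begin{corollary}\label{cor-cat}
A finite core $B$ of finite relational signature has caterpillar duality if and only if it has tree duality and a majority polymorphism.
\end{corollary}

\begin{proof}
The only if direction is known. By \cite{CDK08}, $B$ is homomorphically equivalent to a structure with lattice polymorphisms, and the lattice median induces a majority polymorphism on the core $B$.

Conversely, let $m$ be a majority polymorphism. By \cite{FV98,DP99}, tree duality gives a map $f$ from nonempty subsets of $B$ to $B$ such that $(f(\pr_1\sigma),\dots,f(\pr_r\sigma))\in S^B$ for every $r$-ary relation $S^B$ and every nonempty $\sigma\subseteq S^B$. Composing with an automorphism, we may assume that $f(\{c\})=c$.

Suppose that all caterpillars that map to $A$ map to $B$. We may assume that $A$ is connected, and we define a network on its elements. Let $C_x$ be the set of those $c\in B$ that lie in $\pr_iS^B$ whenever a tuple of $S^A$ has $x$ in position $i$. For every tuple of $S^A$ with $x,y$ in positions $i<j$, add an edge from $x$ to $y$ with relation $\pr_{ij}S^B\cap(C_x\times C_y)$.

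A semipath of this network, together with the conditions defining the sets $C_x$ along it, describes a caterpillar that maps to $A$. So all $C_x$ and all $\rho_p$ are nonempty. The sets $C_x$ are subalgebras, and (N1) and (N2) hold, because $m$ and $f$ preserve projections and intersections of relations. For (N3), the third element has some partner $d'$ in $\pr_{ij}S^B$, and the majority of $d,d,d'$ is $d$. Theorem~\ref{thm-network}, with $\A_0=\{(x,C_x)\}$ for any $x$, gives a solution. A relation preserved by a majority operation is determined by its projections on at most two coordinates \cite{BP75}. So the solution is a homomorphism from $A$ to $B$.
\end{proof}

\section{Nesting depth of NREs}

We now consider arbitrary $k$, beginning with the upper bound.

\medskip
\noindent{\bf Approximations of depth $k$}.
We collect all $k$-nested trees that satisfy $R$ into one expression. For convenience we allow the empty expression $\emptyset$ here. It can be removed from any satisfiable expression without raising the depth.

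\begin{lemma}\label{lem-approx}
Given $R$ and $k$, one can compute an NRE $R_k$ of depth at most $k$ such that $G\models R_k$ if and only if there is a $k$-nested tree $W$ with $W\to G$ and $W\models R$. A program $\Pi_k$ accepting exactly these graphs can be computed in time exponential in $|R|$ and polynomial in $k$.
\end{lemma}

\begin{proof}
We record a derivation of $\Pi_R$ by local orderings of its facts, in the spirit of \cite{GO14}. A \emph{profile} is a list $\pi$ of distinct predicates. Let $\open(\pi)$ be the set of those $P\in\pi$ that do not follow by one local rule from earlier members of $\pi$.

Suppose that the ends of a step $x\step{a}y$ have profiles $\pi$ and $\pi'$. A \emph{link} is a linear order on the disjoint union of $\pi$ and $\pi'$ that extends both. It \emph{justifies} $P\in\pi$ at $x$ if there is a rule $P(x)\leftarrow x\step{a}y,Q(y)$ such that $Q\in\pi'$ precedes $P$. It justifies members of $\pi'$ at $y$ in the same way, using $a^-$.

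A \emph{certificate} on a pointed tree gives each node $x$ a profile $\pi_x$ and each edge a link, subject to two conditions. First, $\ini\in\pi_s$. Second, every $P\in\open(\pi_x)$ is justified by the link of some edge at $x$, except possibly $\fin$ at $t$.

A tree has a certificate exactly when it satisfies $R$. In one direction, order the derived facts by the time of their derivation. In the other, recall that two linear orders that agree on their common elements extend to a linear order on the union. Adding one leaf at a time, we obtain a linear order on all facts in the profiles. In it, every fact other than $\fin(t)$ follows by a rule from earlier ones.

Certificates can be guessed by automata whose states are the pairs $(\pi,O)$ with $O\subseteq\open(\pi)$. Here $\pi$ is the profile of the current node, and $O$ holds the predicates still to be justified there. There are two kinds of transitions.
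\begin{itemize}
\item A \emph{move} reads $a$ and goes from $(\pi,O)$ to $(\pi',O')$. It is present if some link for an $a$-step justifies all of $O$ at the source and all of $\open(\pi')\setminus O'$ at the target.
\item A \emph{fork} goes from $(\pi,O_1\cup O_2)$ to $(\pi,O_1)$ and \emph{launches} the state $(\pi,O_2)$.
\end{itemize}
The automaton $N_0$ has only the moves. The automaton $N_{j+1}$ has the moves and the forks, and a fork that launches $\sigma$ is labelled by the test $[E_{j,\sigma}]$. Here $E_{j,\sigma}$ is an expression for $N_j$ with initial state $\sigma$ and with all pairs $(\pi,\emptyset)$ final. By induction it has depth at most $j$. Let $R_k$ be an expression for $N_k$ in which the initial states are the pairs $(\pi,\open(\pi))$ with $\ini\in\pi$, and the final states are the pairs $(\pi,O)$ with $O\subseteq\{\fin\}$.

An accepting run in $G$, together with the runs for its tests, spells a $k$-nested tree that maps to $G$. Its profiles and links form a certificate. Conversely, a certified $k$-nested tree gives a run along its trunk. At each node the run forks once for every attached tree, handing over the pending predicates that are justified by edges of that tree, and the launched runs proceed in the same way. So $R_k$ is as required.

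Finally, translate the automata $N_0,\dots,N_k$ directly into rules, as in the construction of $\Pi_R$. We use one predicate for each state of each $N_j$, and two new predicates $\ini$ and $\fin$ for the initial and final states of $N_k$. There are exponentially many states and links, which gives the bound for $\Pi_k$.
\end{proof}

Since $R_k\subseteq R$, Lemmas~\ref{lem-canonical} and~\ref{lem-approx} yield the following characterization.

\begin{proposition}\label{prop-cover}
The following are equivalent.
\begin{enumerate}
\item $R$ is equivalent to an NRE of depth at most $k$.
\item For every pointed graph $G\models R$ there is a $k$-nested tree $W$ with $W\to G$ and $W\models R$.
\item $R\subseteq R_k$, and hence $R$ is equivalent to $R_k$.
\end{enumerate}
\end{proposition}

On input $R$ and $k$, the algorithm is therefore as follows.
\begin{enumerate}
\item Accept if $k$ is at least the depth of $R$.
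\item Otherwise compute $\Pi_k$.
\item Using Lemma~\ref{lem-eval}, accept if and only if $D(\Pi_k)\not\models R$.
\end{enumerate}
It is correct by Lemma~\ref{lem-dual}. The nodes of $D(\Pi_k)$ are strings of exponential length, so it runs in \expspace. Finding the least accepted $k$ and returning $R_k$ proves part~3 of Theorem~\ref{thm-main}.

\subsection{Proof of the lower bound}

It remains to prove \expspace-hardness for each $k\geq1$. We proceed in three stages.
\begin{enumerate}
\item We start from a hard problem, which asks whether every word has an annotation that passes $n$ regular checks.
\item We reduce it to $1$-\nd. In our expression a test performs the checks one after another by walking back and forth. On a tree offering all annotations, each check can choose its own. We show that on a path, provided the walk is closed, the checks must share one.
\item We pass from depth $1$ to depth $k$ by padding.
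\end{enumerate}

\noindent{\bf Annotations}.
An \emph{annotation} of $w\in\Gamma^+$ is a word over $\Gamma\times\{0,1\}$ whose first projection is $w$. Positions carrying $1$ are \emph{marked}. The next lemma is a form of the marking argument of \cite{CGLV00a}.

\begin{lemma}\label{lem-annot}
The following problem is \expspace-hard. Given $\Gamma$ and regular expressions $A_1,\dots,A_n$ over $\Gamma\times\{0,1\}$, none accepting the empty word, decide whether every $w\in\Gamma^+$ has an annotation accepted by all $A_i$.
\end{lemma}

\begin{proof}
The exponential corridor tiling problem is \expspace-complete \cite{vEB97}. Its input consists of tiles, horizontal and vertical constraints, a first and a last tile, and a number $\ell\geq1$ in unary. It asks for a tiling with $2^\ell$ columns and any number of rows. Write a tiling row by row, each cell as its $\ell$-bit column number followed by its tile.

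Call a nonempty word \emph{faulty} if it is not a sequence of cells, has a wrong first or last cell, fails to increment the column number modulo $2^\ell$, or violates a horizontal constraint. Each fault concerns $O(\ell)$ consecutive positions, and the faulty words have a regular expression of polynomial size. Let $n=\ell+1$.
\begin{itemize}
\item $A_n$ accepts the faulty words without marks. It also accepts the sequences of cells with exactly two marks, placed on tiles that violate the vertical constraint, such that the column number $0$ occurs exactly once between the marks.
\item For $i\leq\ell$, $A_i$ accepts all nonempty words without marks. It also accepts the sequences of cells with exactly two marks, placed on tiles whose column numbers have the same $i$-th bit.
\end{itemize}
These expressions have polynomial size. A nonempty word has an annotation accepted by all of them exactly when it does not encode a tiling. As \expspace\ is closed under complement, the lemma follows.
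\end{proof}

\noindent{\bf Construction of $R$}.
Fix an instance of this problem. We use the alphabet $\Gamma\cup\{b_0,b_1,c,u,v\}$, where the last five letters are fresh. We write $a^{-i}$ for $(a^-)^i$, and $\Gamma$ for the sum of its letters. Let $\hat A_i$ be obtained from $A_i$ by replacing each letter $(\gamma,j)$ with $\gamma\, b_j\, b_j^-$. Define
\begin{align*}
\tau &= u^n\cdot\bigl(\Gamma\cdot[b_0]\cdot[b_1]\bigr)^+\cdot v^n,\\
B_i &= \hat A_i\cdot v^iv^{-i}\cdot \hat A_i^{\,-},\\
\beta &= u^n\cdot B_1\cdot u^{-1}u^{1}\cdot B_2\cdot u^{-2}u^{2}\cdots u^{-(n-1)}u^{n-1}\cdot B_n\cdot u^{-n},\\
\omega &= (c+c^-)\cdot\bigl((\beta+\beta^-)\cdot(c+c^-)\bigr)^*,\\
R &= [\,\omega\cdot\tau\,]\cdot\tau .
\end{align*}
The expression $R$ has depth $2$ and polynomial size. For $w=\gamma_1\cdots\gamma_r\in\Gamma^+$, let
\[
\tau_w=u^n\,\gamma_1[b_0][b_1]\cdots\gamma_r[b_0][b_1]\,v^n
\]
be the corresponding instance of $\tau$.

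A word of $\omega$ consists of \emph{blocks}, that is, words of $\beta$ or $\beta^-$, delimited by letters $c$ or $c^-$. A word of $\beta$ contains $2n$ \emph{passes}, namely its factors from the expressions $\hat A_i$ and $\hat A_i^{\,-}$. We give them the \emph{types} $1,\dots,2n$ from left to right. Between the passes of types $j$ and $j+1$ lies the \emph{turn} of type $j$, labelled $v^iv^{-i}$ or $u^{-i}u^i$ for some $i$. In a word of $\beta^-$ the types occur in reverse order. Turns of different types have different labels, and the label of a turn is the same when it is traversed backwards.

\begin{lemma}\label{lem-parity}
Let $L$ be a graph that consists of a simple semipath. If some closed semipath in $L$ has its label in $\omega$, then $L$ has a semipath labelled $u\,y\,v$ for a word $y$ accepted by all $\hat A_i$.
\end{lemma}

\begin{proof}
The closed semipath uses each $c$-edge an even number of times, so it has an odd number of blocks.

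A \emph{zone} is a maximal nonempty segment of $L$ whose edges have labels in $\Gamma\cup\{b_0,b_1\}$. Take a pass together with the step before it and the step after it. Read in the suitable direction, it has label $u\,y\,v$ with $y\in\hat A_i$. It could immediately retrace an edge only within a factor $b_jb_j^-$. But then the node before that factor would have three edges: an incoming $\Gamma$-edge, a $b_j$-edge, and an outgoing edge labelled in $\Gamma\cup\{v\}$. So this semipath is simple. Hence the pass crosses an entire zone, the zone has a $u$-edge at one end and a $v$-edge at the other, and its label read from the first of these ends is $y$. It therefore suffices to find a zone that is crossed by passes of all types.

A turn can immediately retrace an edge only at its midpoint. If it does, it returns along the same edges, and its two adjacent passes lie in the same zone. We then call it \emph{folded}. Otherwise it is simple and \emph{crosses a gap}. Here a gap is a segment of $u$-edges or of $v$-edges that has a zone at each end.

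We claim that each gap is crossed an even number of times, and by turns of only one type. No node of a gap is incident with a $c$-edge. So the factors $u^n$ and $u^{-n}$ at the borders of blocks use no edge of a gap, and these edges are used only by turns. A folded turn uses each of them twice or not at all, and a crossing turn uses each of them once. As the semipath is closed, the number of crossings is even. The label of the gap determines their type.

Let $N_j(Z)$ be the number of passes of type $j$ in a zone $Z$. For $j<2n$, each pass of type $j$ or $j+1$ is adjacent to exactly one turn of type $j$. Consider what the turns of type $j$ contribute to $N_j(Z)+N_{j+1}(Z)$. A folded turn contributes $0$ or $2$. A crossing turn contributes $1$ if its gap is adjacent to $Z$, and $0$ otherwise. By the claim the sum is even, and so
\[
N_1(Z)\equiv N_2(Z)\equiv\dots\equiv N_{2n}(Z)\pmod 2 .
\]
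Now $\sum_Z N_1(Z)$ is the number of blocks, which is odd. So for some zone $Z$ all the numbers $N_j(Z)$ are odd, and in particular positive.
\end{proof}

\begin{lemma}\label{lem-reduction}
$R$ is equivalent to an NRE of depth at most $1$ if and only if every $w\in\Gamma^+$ has an annotation accepted by all $A_i$.
\end{lemma}

\begin{proof}
For the {\bf if direction} we check condition~2 of Proposition~\ref{prop-cover}. Let $G\models R$ be pointed. Then there are a semipath from $s$ to a node $s'$ with label $z\in\omega$, a match of some $\tau_w$ starting at $s'$, and a match of some $\tau_{w'}$ from $s$ to $t$. Take an annotation of $w$ accepted by all $A_i$, and let $y$ be the corresponding word accepted by all $\hat A_i$. Let $W$ be the canonical tree of
\[
[\,z\cdot u^n\cdot y\cdot v^n\,]\cdot\tau_{w'}.
\]
It is $1$-nested. It maps to $G$, by folding each factor $b_jb_j^-$ of $y$ onto a $b_j$-edge of the match of $\tau_w$.

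At the end of $z$ in $W$ there is a closed semipath with a label $z'\in\beta$, all of whose passes cross $y$. So $zz'z^-$ is a word of $\omega$ that labels a closed semipath at $s$. Following it by the match of $\tau_{w'}$ shows that the test $[\omega\cdot\tau]$ holds at $s$. Hence $W\models R$.

\smallskip

For the {\bf only if direction}, fix $w\in\Gamma^+$ and let $T$ be the canonical tree of $[c\cdot\tau_w]\cdot\tau_w$. Since $T\models R$, there is a $1$-nested tree $W\models R$ with $W\to T$. The last factor $\tau$ of $R$ gives a forward semipath from $s$ to $t$ in $W$, which must be the trunk. So the trunk has no $c$-edge.

The test gives a semipath $p$ from $s$ to a node $s'$ with label in $\omega$, and a match of $\tau$ starting at $s'$. This match contains a node with at least three edges. In a $1$-nested tree such a node lies on the trunk. So $s'$ is connected to $s$ without using a $c$-edge.

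The first step of $p$ uses a $c$-edge at $s$. This edge is not on the trunk, so it is the first edge of an attached path $L$. As $s'$ does not lie beyond this edge, $p$ must come back through it. The prefix of $p$ up to its first return is a closed semipath in $L$. Its label ends with $c$ or $c^-$, and so it is again in $\omega$. By Lemma~\ref{lem-parity}, $W$ has a semipath labelled $u\,y\,v$ with $y$ accepted by all $\hat A_i$. Therefore $T$ has one too.

In $T$, a factor $b_jb_j^-$ always returns to the node where it started. Deleting these factors leaves a forward semipath of $T$ with label in $u\,\Gamma^+v$, and the only such label is $u\,w\,v$. So $y$ comes from an annotation of $w$, and all $A_i$ accept that annotation.
\end{proof}

\noindent{\bf Padding}.
Let $R$ now be any NRE over $\Sigma$, and let $g,h$ be fresh letters. Put $H_0=\varepsilon$ and $H_{j}=[g\cdot H_{j-1}]\cdot[h\cdot H_{j-1}]$. Let $R^{(j)}$ be obtained from $R$ by replacing each letter $a\in\Sigma^\pm$ with $H_j\cdot a\cdot H_j$. For a graph $G$, let $G^{(j)}$ have the same nodes and only those $\Sigma$-edges at both of whose ends $H_j$ holds. Then $G\models R^{(j)}$ if and only if $G^{(j)}\models R$.

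\begin{lemma}\label{lem-pad}
$R$ is equivalent to an NRE of depth at most $1$ if and only if $R^{(j)}$ is equivalent to an NRE of depth at most $j+1$.
\end{lemma}

\begin{proof}
The {\bf only if direction} holds because the substitution preserves equivalence and adds at most $j$ to the depth.

For the {\bf if direction}, let $G\models R$ be a pointed graph over $\Sigma$. Let $G'$ be $G$ with a $g$-loop and an $h$-loop at every node. Then $G'\models R^{(j)}$, so some $(j+1)$-nested tree $W\models R^{(j)}$ maps to $G'$. Let $W_0$ be the connected component of $s$ in $W^{(j)}$. It satisfies $R$, contains the trunk of $W$, and maps to $G$. By Proposition~\ref{prop-cover} it suffices to show that $W_0$ is $1$-nested.

Root $W$ at $s$. Give the edges of the trunk \emph{level} $0$, and give level $i+1$ to each edge that has level $i$ within an attached tree. All levels are at most $j+1$. If a node off the trunk has a parent edge of level $l$, then $l\geq1$, its child edges have level at least $l$, and at most one of them has level exactly $l$.

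We claim the following. Suppose that $H_i$ holds at a node $x$ off the trunk, and that the parent edge of $x$ has level $l$ and is not a $g$- or $h$-edge leaving $x$. Then $W$ has an edge of level at least $l+i$. This is clear for $i=0$. For $i>0$, the node $x$ has an outgoing $g$-edge and an outgoing $h$-edge, leading to two children at which $H_{i-1}$ holds. One of these edges has level greater than $l$, and we apply the induction hypothesis to its target.

Now suppose that a node off the trunk has two children in $W_0$. One of them has a parent edge of level at least $2$. That edge is labelled in $\Sigma$, and $H_j$ holds at the child. The claim gives an edge of level at least $j+2$, which is impossible. So $W_0$ consists of the trunk with paths attached, as required.
\end{proof}

For fixed $k\geq1$, the expression $R^{(k-1)}$ has size linear in $|R|$. Lemmas~\ref{lem-annot}, \ref{lem-reduction} and~\ref{lem-pad} therefore show that $k$-\nd\ is \expspace-hard. This completes the proof of Theorem~\ref{thm-main}.

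\end{document}
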